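# A Coverage Law for Runtime Monitors over Ensembles of Lipschitz Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual runtime monitor picks one controller from an ensemble and calls a fail-safe when none is safe. We determine how often the best ensemble of $k$ controllers must call the fail-safe. We consider a single decision with Euclidean contexts of dimension $d$, a convex action set of diameter at most one, and controllers that are $L$-Lipschitz in the context, with $L\ge 8$. Suppose that each unit ball of contexts has a common safe action, that safe behaviors fall into separated modes of bounded extent, and that contexts are uniform on a cube a few times wider than a mode. Then the optimal fail-safe rate is
$$\big(1-e^{-\Theta(d/L)}\big)^k$$
for all $k\le\max\{d,\ \Omega(d)\,e^{\Omega(d/L)}\}$, and $O(d)\,e^{O(d/L)}$ controllers bring it to zero. The constants depend only on the ratio between the separation and the extent of the modes. In the first range, jointly designed controllers therefore do no better than independently drawn ones, up to a constant factor in $L$. A blend with a Lipschitz gate counts as one controller, however many experts it has. The lower bound comes from a new volume version of Lebesgue's covering theorem.

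**Index Terms.** Runtime assurance, Control ensembles, Lebesgue covering theorem

## I. INTRODUCTION

Autonomous systems increasingly act through learned controllers, and such a controller is seldom safe over its whole operational domain (OD). A standard response is to deploy several. Their outputs can be blended. Alternatively, as Luque-Cerpa et al. [1] propose, a monitor can select one controller according to the context and fall back to a verified fail-safe when it trusts none.

The theorem in [1] bounds the regret of a learned monitor against the best monitor for a given ensemble. The experiments there suggest two further conclusions: selection beats blending when the controllers are specialized, and larger ensembles need the fail-safe less often. A regret bound cannot explain either one, because both concern the quality of the best monitor itself. In this paper, we determine that quality for the best ensemble of Lipschitz controllers.

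As an example, take a vehicle that must move to one of several safe stopping areas. Its controller aims at one area from some positions and at another area from others. If the controller is continuous, then from some intermediate positions it aims at neither. Each controller thus has thin *walls* of unsafe contexts, and so does an average of controllers. A monitor with $k$ controllers needs the fail-safe only where all $k$ systems of walls meet. If the walls occupy a fraction $p$ of the OD and are placed independently, this happens on a fraction $p^k$. A designer could hope to do far better by arranging the walls to avoid each other.

We show that this is impossible for small ensembles. Let $d$ be the dimension of the context, let $L\ge8$ be the normalized Lipschitz constant, and put $\lambda=d/L$. Consider tasks with locally robust safe actions, separated bounded modes, and contexts uniform on a wide enough cube, as defined in Section III. For every such task, the optimal fail-safe rate is $(1-e^{-\Theta(\lambda)})^k$ for $k\le d$. The same law holds for $k$ up to order $d\,e^{\Omega(\lambda)}$. At order $d\,e^{O(\lambda)}$, the rate is zero.

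The main difficulty is the lower bound. For $k=1$ it is an isoperimetric inequality. That the rate is positive for $k\le d$ is Lebesgue's covering theorem. Neither fact shows that the walls overlap as much as independent walls would. We prove a single inequality that does.

Section II reviews related work, and Section III formalizes the problem. Section IV gives the construction and the main theorems. Section V draws their consequences. The proofs are in the Appendix.

## II. RELATED WORK

### A. Runtime Monitors

The Simplex architecture [2] pairs an unverified controller with a verified fallback. Its switching condition can be learned from simulations [3], and [1] extends this to ensembles. These works take the controllers as given. We optimize over them, so our lower bound applies to every way of training Lipschitz controllers and their monitor.

### B. Ensembles and Diversity

Mixtures of experts blend controllers with context-dependent weights [4]. In software reliability, Eckhardt and Lee [5] showed that independently developed versions can fail together more often than independence predicts. Littlewood and Miller [6] showed that deliberately diverse versions can fail together less often. We bound how much deliberate diversity can achieve under a Lipschitz constraint.

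It is well known that topology can force the use of several continuous rules, both in motion planning [7] and in hybrid control [8]. An error of order $1/L$ for one Lipschitz policy that crosses between separated branches appears in [9]. Our concern is the joint dependence on $k$, $d$ and $L$.

### C. Coverings of Euclidean Space

Partition $\mathbb R^d$ into parts of diameter at most one. By Lebesgue's theorem, some ball of radius $\varepsilon$ meets $d+1$ parts; see [10] for a recent use. By the Brunn–Minkowski inequality, some ball meets $(1+2\varepsilon)^d$ parts [12]; see also [11]. The constructions in [13], [14] bound the number by $O(d\log d)\,e^{O(\varepsilon d)}$ and $\mathrm{poly}(d)\,e^{O(\varepsilon d)}$, respectively. We show that the two lower bounds multiply, up to constants, and we give a matching construction.

Our main inequality concerns *partial* covers with overlap $k$. For $k\le d$, applying Lebesgue's theorem to $k$-dimensional slices gives an uncovered fraction of order $\varepsilon^k$, with a constant depending on $k$. The correct order for $\varepsilon\le 1/d$ is $(\Theta(\varepsilon d))^k$. To our knowledge, this bound and its extension to $k>d$ are new.

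Several tools are borrowed:

- Bounding a volume through a surjective map and its Jacobian goes back to Besicovitch [15].
- Our map is the Lovász extension [16] of the centroid.
- Algorithm 1 uses standard ball carving [17].
- Appendix B uses the midpoint argument of [18] and the binary-tree renormalization familiar from percolation [19].

## III. PROBLEM FORMULATION

The problem has three ingredients: a task, an ensemble and a monitor.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\mathrm{vol}$ for Lebesgue measure, and $t_+=\max\{t,0\}$.

### A. Tasks and Monitors

A *task* consists of:

- a Borel OD $X\subseteq\mathbb R^d$ with a context distribution $\mu$;
- a convex set $A$ of actions, of diameter at most one, in a normed space;
- a Borel set $U\subseteq X\times A$ of *safe pairs*.

An action may be a control input, a plan, or the parameters of a feedback law. For a stochastic system, $U$ may consist of the pairs whose violation probability is below a confidence threshold, as in [1].

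A *controller* is an $L$-Lipschitz map $c\colon X\to A$. Given an ensemble $c_1,\dots,c_k$, a *monitor* maps each context to a controller or to the fail-safe. It is *sound* if it selects $c_i$ at $\xi$ only when $(\xi,c_i(\xi))\in U$.

The upper bounds need the following condition.

**Definition 1.** A task is *tolerant* if, for each ball $B$ of radius one, some action is safe at every context in $B\cap X$.

The unit radius and unit diameter only fix the units. For radius $r$ and diameter $\Delta$, replace $L$ by $Lr/\Delta$.

The lower bound needs a different condition.

**Definition 2.** Let $0<\gamma\le\rho$. A task is *$(\rho,\gamma)$-multimodal* if $\mu$ is uniform on a cube $X$ of side at least $5\rho$, and $U$ is partitioned into *modes* such that:

1. the contexts occurring in any one mode lie in a ball of radius $\rho$;
2. pairs $(\xi,a)$ and $(\xi',a')$ in different modes satisfy $|\xi-\xi'|+\|a-a'\|\ge\gamma$.

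**Example (stopping areas).** Let $Z\subset\mathbb R^d$ be a maximal set of points at mutual distance at least $3$. Let $\mu$ be uniform on $X=[0,20]^d$, and let $A=B(0,1/2)$. The plant moves from $\xi$ to $\xi+6a$. It is safe if it arrives in $B(z,1)$ for some $z\in Z$.

Every point $\xi$ has some $z\in Z$ within distance $3$, and the action $(z-\xi)/6$ is safe throughout $B(\xi,1)\cap X$. So the task is tolerant. Take one mode for each $z$. Its contexts lie in $B(z,4)$, and distinct areas are at least $1$ apart. So the task is $(4,1/6)$-multimodal, in every dimension.

### B. Problem Statement

The least possible *fail-safe rate* of a sound monitor over $k$ controllers is
$$\Phi_k(L)=\inf_{c_1,\dots,c_k}\ \mu\{\xi:\ (\xi,c_i(\xi))\notin U\text{ for all } i\}.$$
An ensemble *covers* the OD if every context has a safe controller. We want to determine $\Phi_k(L)$ and the size of the smallest covering ensemble.

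**Remark 1.** The rate refers to one decision under a fixed distribution $\mu$. Covering does not depend on $\mu$. Suppose that safe actions preserve an invariant that holds initially, implies the specification, and keeps the context in $X$. Then a covering ensemble satisfies the specification on runs of any length without the fail-safe.

## IV. COVERAGE OF CONTROL ENSEMBLES

Call a family of subsets of $\mathbb R^d$ *$L$-admissible* if its members are at mutual distance at least $4/L$ and each lies in a ball of radius $1-1/L$. Algorithm 1 draws $k$ such families independently and turns each into a controller.

> **Algorithm 1: Ensemble construction**
>
> **Require:** a tolerant task, $L\ge8$, and $k$.
> 1. **for** $i=1,\dots,k$ **do**
> 2. &emsp; draw an $L$-admissible family $\mathcal F_i$
> 3. &emsp; build a controller $c_i$ from $\mathcal F_i$
> 4. **return** $c_1,\dots,c_k$ and their monitor

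**Draw a family (Line 2).** Take a unit-rate Poisson process of pairs (center, arrival time) in $\mathbb R^d\times[0,\infty)$. Let $z(\xi)$ be the earliest center in $B(\xi,1)$. The family consists of the nonempty sets
$$S_z=\{\xi:\ z(\xi)=z,\ |\xi-z|\le 1-4/L\}.$$

**Build a controller (Line 3).** Fix $a_0\in A$. For a member $S\subseteq B(z,1-1/L)$, let $a_S$ be safe on $B(z,1)\cap X$. Set
$$c_i(\xi)=a_0+\sum_{S\in\mathcal F_i}\min\big\{1,\ (2-L\,\mathrm{dist}(\xi,S))_+\big\}\,(a_S-a_0).\tag{1}$$

**Define the monitor (Line 4).** Given a reading $\hat\xi$ of the context, select any $i$ such that $\hat\xi$ is within $1/(2L)$ of a member of $\mathcal F_i$. If there is none, call the fail-safe.

Our main result bounds the rate of this construction, shows that joint design cannot substantially improve it, and locates the size at which the OD can be covered.

**Theorem 1.** *Let $d,k\ge1$, $L\ge8$ and $\lambda=d/L$.*

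**(a)** *For every tolerant task,*
$$\Phi_k(L)\le(1-e^{-8\lambda})^k,$$
*and Algorithm 1 meets this bound in expectation.*

**(b)** *For every $(\rho,\gamma)$-multimodal task, put $\alpha=\gamma/(1700\rho)$. If $k\le d\max\{1,e^{\alpha\lambda-2}\}$, then*
$$\Phi_k(L)\ge(1-e^{-\alpha\lambda})^k .$$

**(c)** *Every tolerant task has a covering ensemble of size at most $C\,d\,e^{C\lambda}$, where $C$ is an absolute constant. If $L\ge4d^{3/2}$, then $d+1$ controllers suffice.*

*The monitors in (a) and (c) are sound and keep their guarantees when the context is read with error up to $1/(2L)$.*

Part (b) rests on the following geometric inequality.

**Theorem 2.** *Let $\rho,\eta>0$ and $\ell=\dfrac{d\eta}{2(\rho+\eta)}$. Let $Q\subset\mathbb R^d$ be a cube of side at least $4(\rho+\eta)$. Let $S_1,\dots,S_M$ be compact sets, each contained in a ball of radius $\rho$. Suppose that every point of $\mathbb R^d$ is at distance less than $\eta$ from at most $k$ of them. If $1\le k\le d\max\{1,e^{\ell/30-2}\}$, then*
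$$\mathrm{vol}\Big(Q\setminus\bigcup_iS_i\Big)\ \ge\ \big(1-e^{-\ell/340}\big)^k\,\mathrm{vol}(Q).$$

**Remark 2.** The proof moves each point toward the centers of the nearby sets. This map stays close to the identity, so the principal minors of its derivative cannot be small on average. On covered points, the minors of a suitable order vanish or are very small. The uncovered points must therefore carry the average, and a pointwise bound on the minors shows that there are many such points.

## V. ANALYTICAL EVALUATION

We use the theorems to answer four research questions. In RQ1–RQ3, the task is both tolerant and $(\rho,\gamma)$-multimodal, and $L\ge8$.

### A. RQ1: Selection vs. blending

A *blend* is a map $\xi\mapsto\sum_i g_i(\xi)c_i(\xi)$. The $c_i$ are any finite number of $L$-Lipschitz controllers. The gate $g$ is a $G$-Lipschitz map into the probability simplex with the $\ell_1$ norm. Weighted averaging is the case $G=0$.

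**Corollary 1.** *Let $L\ge16d$. Selection among $k$ controllers achieves a fail-safe rate of at most $(8d/L)^k$. Every blend is unsafe on a fraction at least $1-e^{-\alpha d/(L+G)}$ of the contexts. It can reach the rate $(8d/L)^k$ only if*
$$L+G\ \ge\ \frac{\alpha d}{2}\Big(\frac{L}{8d}\Big)^k .$$

Adding experts to a blend does not lower this floor. The gate must instead become exponentially steep in $k$.

### B. RQ2: Joint vs. independent design

The lower bound in Theorem 1(b) equals the upper bound in (a) with $L$ replaced by $8L/\alpha$. In the range of (b), every ensemble is therefore matched, in expectation, by $k$ independently drawn controllers whose Lipschitz constant is larger by the factor $8/\alpha$. This factor does not depend on $d$, $k$ or $L$.

### C. RQ3: Simplex vs. multi-Simplex

**Corollary 2.** *For a fixed task and $k\le d$, we have $\Phi_k(L)=\Theta(L^{-k})$ as $L\to\infty$, whereas $\Phi_{d+1}(L)=0$ for large $L$. The size $k^*$ of the smallest covering ensemble satisfies*
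$$d\max\{1,e^{\alpha d/L-2}\}\ <\ k^*\ \le\ C\,d\,e^{Cd/L}.$$

For a fixed ratio $\gamma/\rho$ and growing $d$, it follows that $O(d)$ controllers can cover the OD exactly when $L=\Omega(d)$. Polynomially many can cover it exactly when $L=\Omega(d/\log d)$.

### D. RQ4: Comparison with known covering bounds

**Corollary 3.** *Let $0<\varepsilon\le1$. In every partition of $\mathbb R^d$ into parts of Euclidean diameter at most one, some ball of radius $\varepsilon$ meets more than $d\max\{1,e^{\varepsilon d/120-2}\}$ parts.*

Thus overlap $O(d)$ forces $\varepsilon=O(1/d)$, where the bounds of [11], [12] give $O(\log d/d)$. Lemma 4 below shows that the order $1/d$ is attained.

## VI. CONCLUSION

For tolerant multimodal tasks and Lipschitz controllers, we determined the optimal fail-safe rate in the range of Theorem 1(b), up to a constant factor in $L$. We also determined the size of the smallest covering ensemble, up to constants in the prefactor and the exponent. We did not optimize these constants.

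The results describe what an ensemble can represent. They do not bound the data needed to train it. The lower bound also does not address monitors that switch several times within one maneuver.

## APPENDIX OUTLINE

- Appendix A proves Theorem 2.
- Appendix B proves the results needed for the upper bounds.
- Appendix C proves Theorem 1 and the corollaries.

We use Brouwer's fixed point theorem and the Brunn–Minkowski inequality $\mathrm{vol}(E+E')^{1/d}\ge\mathrm{vol}(E)^{1/d}+\mathrm{vol}(E')^{1/d}$ for nonempty sets. We also use three standard facts about Lipschitz maps $F\colon\mathbb R^d\to\mathbb R^d$ [20]:

- They are differentiable almost everywhere.
- Two of them have equal derivatives almost everywhere on the set where they agree.
- They satisfy $\mathrm{vol}(F(Q))\le\int_Q|\det DF|$.

## APPENDIX A: PROOF OF THEOREM 2

Take $Q=[0,D]^d$. Intersecting with $Q$ and discarding empty sets, we may assume that $\emptyset\ne S_i\subseteq Q\cap B(z_i,\rho)$. If no set remains, there is nothing to prove. Put
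$$r=\rho+\eta,\qquad S=\bigcup_iS_i,\qquad u=\frac{\mathrm{vol}(Q\setminus S)}{\mathrm{vol}(Q)}.$$

### A. The centroid map

Let $\varphi_i(x)=(1-\mathrm{dist}(x,S_i)/\eta)_+$. At each $x$, at most $k$ of these functions are positive, and $\varphi_i(x)>0$ implies $|x-z_i|\le r$.

Let $b(x,t)$ be the average of the $z_i$ over the indices with $\varphi_i(x)>t$. If there is no such index, let $b(x,t)=x$. Define
$$F(x)=\int_0^1 b(x,t)\,dt .$$

**Lemma 1.** *The map $F$ is Lipschitz, and $|F(x)-x|\le r$. Almost everywhere,*
$$DF=\theta\,\mathrm{Id}+\sum_{j=1}^k v_jg_j^{\top},\qquad 0\le\theta\le1,\qquad |v_j|\,|g_j|\le\frac{d}{\ell j}.$$
*Almost everywhere on $S$, we also have $\theta=0$ and $g_1=0$.*

*Proof.* Since $|b(x,t)-x|\le r$, the displacement bound holds.

For a permutation $\sigma$, let $E_\sigma$ be the closed set where $\varphi_{\sigma(1)}\ge\dots\ge\varphi_{\sigma(M)}$. Let $b_j$ be the average of $z_{\sigma(1)},\dots,z_{\sigma(j)}$. Summation by parts shows that, on $E_\sigma$, the map $F$ equals
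$$F_\sigma(x)=x+\varphi_{\sigma(1)}(x)(b_1-x)+\sum_{j\ge2}\varphi_{\sigma(j)}(x)(b_j-b_{j-1}).$$
Each $F_\sigma$ is Lipschitz. The finitely many closed sets $E_\sigma$ cover $\mathbb R^d$, so every segment splits into finitely many pieces, each with both endpoints in one $E_\sigma$. Hence $F$ is Lipschitz.

Almost everywhere on $E_\sigma$, we have $DF=DF_\sigma$. This has the stated form, with
$$\theta=1-\varphi_{\sigma(1)},\qquad g_j=\nabla\varphi_{\sigma(j)},\qquad v_1=b_1-x,\qquad v_j=\frac{z_{\sigma(j)}-b_{j-1}}{j}\ \ (j\ge2).$$
Where it exists, the gradient of $\varphi_i$ vanishes at points with $\varphi_i\in\{0,1\}$, since these are extrema. So only terms with $\varphi_{\sigma(j)}(x)>0$ contribute, and these have $j\le k$. For them, $|g_j|\le1/\eta$ and $|v_j|\le2r/j$. Since $2r/\eta=d/\ell$, the bound on $|v_j||g_j|$ follows. Finally, $\varphi_{\sigma(1)}=1$ on $S$. ∎

### B. Principal minors

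For $1\le m\le d$, define
$$J_m(x)=\binom dm^{-1}\sum_{|I|=m}\big|\det (DF(x))_{I,I}\big|.$$
Define also the polynomial
$$P(t)=\prod_{j=1}^k\Big(1+\frac tj\Big)=\sum_{n}h_nt^n .$$
Comparing the sum $\log P(t)$ with an integral gives, for $t>0$,
$$\log P(t)\le\int_0^k\log(1+t/x)\,dx=k\log(1+t/k)+t\log(1+k/t).\tag{2}$$

**Lemma 2.**

1. *The average of $J_m$ over $Q$ is at least $2^{-m}$.*
2. *Almost everywhere, $J_m\le P(m/\ell)$.*
3. *Almost everywhere on $S$, $J_m\le(m/\ell)^mh_m$. If $m=k$, then $J_m=0$ almost everywhere on $S$.*

*Proof.* For claim 1, fix $I$ with $|I|=m$. Let $p_I$ be the orthogonal projection onto the coordinates in $I$, and put
$$F^I(x)=x+p_I(F(x)-x).$$
Then $\det DF^I=\det(DF)_{I,I}$.

Let $y\in Q$ satisfy $r\le y_i\le D-r$ for all $i\in I$. The map $x\mapsto y-p_I(F(x)-x)$ sends the disk $y+p_IB(0,r)\subseteq Q$ into itself. By Brouwer's theorem it has a fixed point $x$, and then $F^I(x)=y$. Since $D\ge4r$, it follows that
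$$\int_Q|\det(DF)_{I,I}|\ \ge\ \mathrm{vol}(F^I(Q))\ \ge\ 2^{-m}\,\mathrm{vol}(Q).$$
Averaging over $I$ proves claim 1.

For the other claims, let $V$ and $G$ have columns $v_j$ and $g_j$, and put $N=VG^\top$. The Cauchy–Binet formula, the Cauchy–Schwarz inequality and Hadamard's inequality give
$$\sum_{|I|=n}|\det N_{I,I}|\le\sum_{|T|=n}\sum_{|I|=n}|\det V_{I,T}|\,|\det G_{I,T}|\le\sum_{|T|=n}\prod_{j\in T}|v_j||g_j|\le\Big(\frac d\ell\Big)^nh_n .$$

Now expand
$$\det(\theta\,\mathrm{Id}+N)_{I,I}=\sum_{I'\subseteq I}\theta^{m-|I'|}\det N_{I',I'}.$$
A given $n$-set lies in a fraction $\prod_{i=0}^{n-1}\frac{m-i}{d-i}\le(m/d)^n$ of the $m$-sets. Therefore
$$J_m\le\sum_{n=0}^m\theta^{m-n}\Big(\frac m\ell\Big)^nh_n .$$
Claim 2 follows from $\theta\le1$. On $S$ we have $\theta=0$, so only the term $n=m$ remains. Moreover, $g_1=0$ on $S$, so $DF$ has rank at most $k-1$ there. This proves claim 3. ∎

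### C. Completing the proof

**Case 1: $\ell\le60$.** The hypothesis gives $k\le d$, so we may take $m=k$. By Lemma 2 and (2),
$$2^{-k}\le u\,P(k/\ell)\le u\,\big(e(1+1/\ell)\big)^k .$$
Hence
$$u\ge\Big(\frac{\ell}{2e(1+\ell)}\Big)^k\ge\Big(\frac{\ell}{340}\Big)^k\ge(1-e^{-\ell/340})^k .$$

**Case 2: $\ell>60$ and $k\le e^{\ell/2}$.** Let $S_i^\eta$ be the open $\eta$-neighborhood of $S_i$. Since $S_i$ lies in a ball of radius $\rho$, the Brunn–Minkowski inequality gives
$$\mathrm{vol}(S_i)\le(\rho/r)^d\,\mathrm{vol}(S_i^\eta)\le e^{-2\ell}\,\mathrm{vol}(S_i^\eta).$$
The overlap condition and $D\ge4r$ give
$$\sum_i\mathrm{vol}(S_i^\eta)\le k(D+2\eta)^d\le k\,e^{\ell}D^d.$$
So $u\ge1-ke^{-\ell}\ge1-e^{-\ell/2}$, which is at least the claimed bound.

**Case 3: $\ell>60$ and $k>e^{\ell/2}$.** Put
$$s=\ell/30,\qquad y=ke^{-s},\qquad m=\lceil y\rceil,\qquad t=m/s .$$
Then $s>2$ and $y>e^{28}$. The hypothesis gives $y\le d$, so $m\le d$.

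We have $k/t\le se^s$, and $1+se^s\le e^{2s-1}$ for $s\ge2$. By (2),
$$\log P(t)\le t+t\log(1+se^s)\le2st=2m .$$
Since $m/\ell=t/30$, Lemma 2 gives $J_m\le e^{2m}$ almost everywhere. Since $h_m\le P(t)/t^m$, it also gives
$$J_m\le(e^2/30)^m\le4^{-m}\quad\text{almost everywhere on }S.$$
Averaging over $Q$ yields $2^{-m}\le4^{-m}+u\,e^{2m}$. Thus
$$u\ge\tfrac12(2e^2)^{-m}\ge e^{-3y},$$
where we used $m\le y+1$ and $y>e^{28}$. For $\ell>60$ we have $3e^{-s}\le e^{-\ell/340}$. Therefore
$$u\ge\exp(-ke^{-\ell/340})\ge(1-e^{-\ell/340})^k.\qquad∎$$

## APPENDIX B: RESULTS NEEDED FOR THE UPPER BOUNDS

### A. From families to controllers

**Lemma 3.** *For a tolerant task and $L$-admissible families $\mathcal F_1,\dots,\mathcal F_k$, formula (1) defines $L$-Lipschitz controllers. If $|\hat\xi-\xi|\le1/(2L)$, the monitor of Line 4 is sound. It calls the fail-safe only if $\xi$ lies in no member of any family.*

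*Proof.* Let $\theta_S$ be the coefficient of $a_S-a_0$ in (1). It is $L$-Lipschitz, and it is positive only at distance less than $2/L$ from $S$. So at most one coefficient is positive at each point, and $c_i$ takes values in $A$.

Suppose that $\theta_S(\xi)>0$ and $\theta_{S'}(\xi')>0$ with $S\ne S'$. Since $S$ and $S'$ are at least $4/L$ apart,
$$\|c_i(\xi)-c_i(\xi')\|\le\theta_S(\xi)+\theta_{S'}(\xi')\le4-L\big(\mathrm{dist}(\xi,S)+\mathrm{dist}(\xi',S')\big)\le L|\xi-\xi'|.$$
For all other pairs of points, at most one coefficient is involved and the bound is immediate.

Within distance $1/L$ of $S$, we have $c_i=a_S$, which is safe there. The claims about the monitor follow from the triangle inequality. ∎

### B. A cover with few families

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $1\le w\le d$ and $\varepsilon=w/d$. Then $\mathbb R^d$ is covered by at most $C_0\,d\,e^{3w}$ families, each consisting of sets of diameter at most $120$ at mutual distance at least $\varepsilon/2$.*

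*Proof.* We draw $k$ random families and show that what they leave uncovered breaks into bounded pieces. These pieces form one more family. Put
$$p=e^{-2w},\qquad \tau=p/24,\qquad \delta=\sqrt\varepsilon/16,\qquad r_j=10\cdot6^j\sqrt\varepsilon .$$
Let $n\ge1$ be least with $r_n\ge1$, so that $r_n\le60$. Put $m=2^n$.

**Step 1: Concentration.** Let $\nu$ be the uniform distribution on $B(0,\delta)$. Suppose that Borel sets $E,E'\subseteq B(0,\delta)$ are at distance at least $\varepsilon/2$. By the parallelogram law, the midpoint of any $x\in E$ and $x'\in E'$ has squared norm at most $\delta^2(1-16\varepsilon)$. The Brunn–Minkowski inequality then gives
$$\min\{\nu(E),\nu(E')\}\le(1-16\varepsilon)_+^{d/2}\le e^{-8w}<\tau.\tag{3}$$

**Step 2: The random families.** Let $\Lambda$ be Lebesgue measure, scaled so that $\Lambda(B(0,2))=1$. Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes of intensity $\Lambda$ on $[0,400)^d$, extended periodically.

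The *core* of $z\in\Pi_i$ is
$$K_z=\{x:\ \Pi_i\cap B(x,2)=\{z\},\ |x-z|\le2-\varepsilon\}.$$
Distinct cores of $\Pi_i$ are at least $\varepsilon$ apart. Let $H_i$ be their union.

Family $i$ consists of the sets
$$\{y:\ \nu(K_z-y)\ge\tau\},\qquad z\in\Pi_i .$$
Each lies in $B(z,3)$. By (3), they are at mutual distance at least $\varepsilon/2$.

If $y$ lies in no member of family $i$, then
$$\nu(H_i-y)<3\tau.\tag{4}$$
Indeed, each translated core then has measure less than $\tau$. If their total were at least $3\tau$, they could be split into two groups of measure at least $\tau$ each, contradicting (3).

Let $W$ be the set left uncovered by all $k$ families. Call two points of $W$ *equivalent* if a finite chain in $W$, with steps shorter than $\varepsilon/2$, joins them. Distinct classes are at least $\varepsilon/2$ apart. It remains to find a realization in which every class has diameter at most $2r_n$.

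**Step 3: Configurations.** Index $m$ points by $\omega\in\{0,1\}^n$. For $\omega\ne0$, let $j(\omega)$ be the lowest position holding a one, and obtain $\omega^-$ by clearing that position. The *level* of a pair $\omega\ne\omega'$ is the highest position where they differ.

Let $\Omega\subset(\mathbb R^d)^m$ consist of the configurations $\mathbf x=(x_\omega)$ such that:

- $x_0\in[-1,401]^d$;
- $|x_\omega-x_{\omega^-}|\le2r_{j(\omega)}$ for every $\omega\ne0$;
- $|x_\omega-x_{\omega'}|\ge r_j/2$ for every pair of level $j$.

Put $v=\mathrm{vol}(B(0,\delta))$, so that $v\ge(\delta/\sqrt d)^d$. Exactly $2^{n-j}$ indices have $j(\omega)=j$. Hence
$$\log\frac{\mathrm{vol}(\Omega)}{v^m}\le d\log\frac{402\sqrt d}{\delta}+d\sum_{j=1}^n2^{n-j}\log(320\cdot6^j)\le C_1\,d\,m\,w\tag{5}$$
for an absolute constant $C_1$. The last step uses $\sqrt d/\delta\le16d$, together with $d\le100\cdot36^nw$, which restates $r_n\ge1$.

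**Step 4: A fixed configuration meets many cores.** Fix $\mathbf x\in\Omega$, and let $N_i=\#\{\omega:x_\omega\in H_i\}$. Put $B_\omega=B(x_\omega,2)$, and let $q(z)$ be the number of these balls that contain $z$.

Every $x_\omega$ is within $2.4\,r_n$ of $x_0$. The union of the balls therefore has diameter less than $400$, and $\Pi_i$ restricted to it is an ordinary Poisson process.

Two balls of radius $2$ with centers $t$ apart intersect in $\Lambda$-measure at most $(1-t^2/16)_+^{d/2}\le e^{-dt^2/32}$. There are at most $m2^j$ pairs of level $j$. If $j$ is the largest level of a pair whose balls both contain $z$, then $q(z)\le2^j$. Consequently,
$$\int_{q\ge2}e^{q}\,d\Lambda\ \le\ m\sum_{j\ge1}2^je^{2^j}e^{-(100/128)36^jw}\ \le\ m\sum_{j\ge1}e^{-24jw}\ \le\ \frac{mp}{100}.\tag{6}$$

Let $I_\omega$ indicate that $B_\omega\cap\{q=1\}$ contains exactly one point of $\Pi_i$, and that this point is within $2-\varepsilon$ of $x_\omega$. Let
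$$Y=\sum_{z\in\Pi_i:\ q(z)\ge2}q(z).$$
The variables $I_\omega$ and $Y$ depend on disjoint regions, so they are independent. If $I_\omega=1$ and $B_\omega$ contains no other point of $\Pi_i$, then $x_\omega\in H_i$. Thus $N_i\ge\sum_\omega I_\omega-Y$.

Since $(1-\varepsilon/2)^d\ge e^{-w}$, inequality (6) gives
$$\sum_\omega\Pr(I_\omega=1)\ge e^{-1}\Big(me^{-w}-\int_{q\ge2}q\,d\Lambda\Big)\ge0.99\,mp .$$
It also gives
$$\mathbb E\,e^{Y}=\exp\int_{q\ge2}(e^q-1)\,d\Lambda\le e^{mp/100}.$$
Hence
$$\mathbb E\,e^{-N_i}\le\exp\big(-0.99(1-e^{-1})mp+0.01\,mp\big)\le e^{-mp/2}.$$

Call $\mathbf x$ *deficient* if $\sum_iN_i\le kmp/4$. By independence and Markov's inequality, this has probability at most $e^{-kmp/4}$. Take
$$k=\lceil4(C_1+1)\,d\,w/p\rceil .$$
By (5) and Fubini's theorem, there is a realization in which the deficient configurations in $\Omega$ have volume less than $v^m/2$. Fix this realization.

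**Step 5: No class is large.** Suppose that a class has diameter greater than $2r_n$. By periodicity, we may assume that it contains a point $y_0\in[0,400)^d$.

From any point of the class, some chain leads to distance greater than $r_n$. We can therefore choose points $y_\omega$ in the class, recursively, with
$$r_{j(\omega)}\le|y_\omega-y_{\omega^-}|\le r_{j(\omega)}+\varepsilon/2\le1.01\,r_{j(\omega)} .$$
A pair of level $j$ is joined by one step of level $j$ and at most two steps of each lower level. Since $\sum_{i<j}r_i\le r_j/5$, its two points are at least $0.59\,r_j$ apart. As $\delta\le r_1/960$, the product $\prod_\omega B(y_\omega,\delta)$ lies in $\Omega$.

Draw $\mathbf x$ uniformly from this product. By (4), the mean of $\sum_iN_i$ is at most $3\tau km=kmp/8$. By Markov's inequality, at least half of the product is deficient. That part has volume at least $v^m/2$, a contradiction.

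The classes of $W$ thus form the last family, and $k+1\le C_0\,d\,e^{3w}$. ∎

## APPENDIX C: PROOFS OF THEOREM 1 AND THE COROLLARIES

### A. Part (a)

Suppose that $\xi\in S_z$, $\xi'\in S_{z'}$ and $|\xi-\xi'|\le4/L$. Then both centers lie in $B(\xi,1)\cap B(\xi',1)$. Each arrives no later than the other, so $z=z'$. Hence the family drawn in Line 2 is almost surely $L$-admissible.

For fixed $\xi$, the center $z(\xi)$ is uniform in $B(\xi,1)$. One family therefore covers $\xi$ with probability $(1-4/L)^d\ge e^{-8\lambda}$. By independence and Fubini's theorem, the expected $\mu$-measure missed by all $k$ families is at most $(1-e^{-8\lambda})^k$. Lemma 3 completes the proof.

### B. Part (b)

Fix any ensemble, and put $\eta=\gamma/(2(1+L))$. For each controller $c_i$ and each mode, take the closure of the set of contexts $\xi$ for which $(\xi,c_i(\xi))$ lies in that mode. These sets are compact, and each lies in a ball of radius $\rho$. Together they contain every context that has a safe controller.

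For a fixed $i$, Definition 2 and the Lipschitz condition put the sets at mutual distance at least $\gamma/(1+L)=2\eta$. So only finitely many are nonempty, and every point is at distance less than $\eta$ from at most $k$ of the sets in total.

Since $\gamma\le\rho$ and $L\ge8$, we have $4(\rho+\eta)\le5\rho$ and
$$\ell=\frac{d\gamma}{4\rho(1+L)+2\gamma}\ge\frac{\gamma\lambda}{5\rho}=340\,\alpha\lambda .$$
The hypothesis on $k$ therefore implies that of Theorem 2. Applying that theorem with $Q=X$ gives the claim.

### C. Part (c)

By Lemma 3, it suffices to cover $\mathbb R^d$ with the stated number of $L$-admissible families.

*If $L\ge1920$,* apply Lemma 4 with $w=\max\{1,1920\lambda\}\le d$, and shrink the cover by a factor of $240$. The members then have diameter at most $1/2$. Within each family, their mutual distance is at least $w/(480d)\ge4/L$. The number of families is at most $C\,d\,e^{C\lambda}$.

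*If $8\le L<1920$,* take balls of radius $1/4$ around a maximal $1/4$-separated set. Each center has fewer than $9^d$ other centers within distance $1$. Greedy coloring therefore gives at most $9^d\le e^{C\lambda}$ families whose balls are at least $1/2\ge4/L$ apart.

*If $L\ge4d^{3/2}$,* use the classical shifted grids with $h=4/L$. For $i=0,\dots,d$, remove the points that have some coordinate at distance less than $h/2$ from $ih+(d+1)h\mathbb Z$. What remains is a family of cubes at mutual distance at least $h$, each of circumradius $d^{3/2}h/2\le1/2$. Each coordinate of a point excludes it from at most one family. So one of the $d+1$ families covers it. ∎

### D. Corollaries

*Corollary 1.* The first claim follows from Theorem 1(a) and $1-e^{-x}\le x$. A blend takes values in $A$. Writing it as $a_0+\sum_ig_i(\xi)(c_i(\xi)-a_0)$ shows that it is $(L+G)$-Lipschitz, so Theorem 1(b) applies with $k=1$. For the last claim, use that $1-e^{-x}\le y\le1/2$ implies $x\le2y$.

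*Corollary 2.* This follows directly from the three parts of Theorem 1.

*Corollary 3.* Suppose that every ball of radius $\varepsilon$ meets at most $k\le d\max\{1,e^{\varepsilon d/120-2}\}$ parts. Then only finitely many parts meet $Q=[0,8]^d$. Their closures cover $Q$, and they satisfy the hypotheses of Theorem 2 with $\rho=1$, $\eta=\varepsilon$ and $\ell\ge\varepsilon d/4$. By that theorem they leave a set of positive volume uncovered, a contradiction. ∎
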